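# The Optimal Truncation Radius for Gaussian Process Regression With Squared Exponential Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far an observation must be from the prediction point before it can be dropped from Gaussian process regression with a squared exponential covariance and independent Gaussian noise. A theorem of Xu, Choi, and Oh gives such a radius under two smallness conditions on the correlation between retained and discarded observations. We remove both conditions and find the optimal worst-case radius, including its leading constant. Let $\Lambda$ bound the signal-to-noise ratio (SNR) times the largest eigenvalue of the correlation matrix. For fixed dimension and SNR, the smallest radius that keeps the log ratio of the truncated and full prediction error variances at most $\epsilon^2$, for all sampling locations obeying this bound, is $(1+o(1))\pi^{-1}\sqrt{2\log\Lambda}\,\log(\epsilon^{-2}\log\Lambda)$ length scales as $\Lambda\to\infty$, uniformly in $0<\epsilon\le1$. For $n$ deterministic locations and an error $n^{-c}$ in the predicted value, the worst-case radius has order $(\log n)^{3/2}$. For mobile sensor networks that sample periodically, we obtain a memory length that does not depend on the trajectories or the mission duration.**

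***Index Terms*—Gaussian processes, mobile sensor networks, screening effect, truncated observations.**

## I. Introduction

Robots that monitor an environmental field accumulate measurements for as long as they operate. Exact Gaussian process regression [1] uses every one of them, so a robot with finite memory must eventually forget. In this paper, we determine how distant or how old a measurement must be for forgetting it to be safe.

In [2], Xu *et al.* studied prediction at $\mathbf x_*$ from $m$ of $n$ observations under a squared exponential covariance with length scale $\sigma_\ell$ and SNR $\gamma$. In the notation of Section III-A, their main result [2, Th. 3.4] assumes

$$\|\mathbf K_{mr}^T\mathbf C_m^{-1}\mathbf k_m\|\le\|\mathbf k_r\|,\qquad \|\mathbf K_{mr}^T\mathbf C_m^{-1}\mathbf y_m\|\le\delta_2\|\mathbf y_r\|. \tag{1}$$

It concludes that dropping $r=n-m$ observations of magnitude less than $\bar y$ changes the prediction by less than $\epsilon$ if their distances from $\mathbf x_*$ exceed

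$$\sigma_\ell\sqrt{2\log\big(2\gamma r(1+\delta_2)\bar y/\epsilon\big)}. \tag{2}$$

The first condition in (1) limits the influence that a discarded observation exerts through the retained ones. As we show, this indirect influence can dominate even for equally spaced samples.

In geostatistics, the near irrelevance of distant data is called the screening effect. Stein [3], [4] studied it asymptotically, under spectral conditions that exclude the squared exponential covariance. In [5], exponential screening was proved for Green's functions of elliptic operators. Measurement noise can weaken screening considerably [6], and the statistical risk of nearest-neighbor prediction with random locations was analyzed in [7]. For the squared exponential covariance, Cai *et al.* [8] bounded the posterior covariance in terms of the norm of the kriging weights. In [9], Kassi *et al.* showed for a random design that entries of the covariance matrix can be set to zero beyond order $\sqrt{\log n}$ length scales, but that method keeps all observations.

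Decay estimates for matrix inverses require no regularity of the locations. For banded matrices, they give a decay length proportional to the square root of the condition number [10], which is large when data are dense or accurate. More precise descriptions are available for a uniform continuum of data [11], where a cutoff frequency of the order of the square root of the logarithm of the density appears, and for noiseless lattices [12]. Neither covers the irregular locations visited by mobile sensors.

Our contribution is a pair of matching bounds for the squared exponential covariance with noise. Theorem 3.3 gives a truncation radius for arbitrary deterministic locations, without (1). Its decay length grows like $\sqrt{\log\Lambda}$, whereas the condition number can be as large as $1+\Lambda$. Theorem 3.5 shows that equally spaced sites attain this length asymptotically. Together they determine the worst-case radius with its leading constant, which to our knowledge was not known. The upper bound adapts the exponential weights of Combes and Thomas [13]. The lower bound perturbs the classical prediction formulas associated with the Rogers–Szegő polynomials [14, Sec. 1.6].

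Section II describes the model. Section III states the bounds and derives the optimal radius. Section IV treats temporal truncation in sensor networks. The longer proofs are in the appendixes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\preceq$ is the positive semidefinite order, $\mathrm i$ is the imaginary unit, and logarithms are natural.

## II. Preliminaries

### A. Gaussian Processes

Let $z$ be a zero-mean Gaussian process on $\mathbb R^d$ with covariance $\sigma_f^2\mathcal K$, where

$$\mathcal K(\mathbf x,\mathbf x')=\exp\left(-\frac{\|\mathbf x-\mathbf x'\|^2}{2\sigma_\ell^2}\right). \tag{3}$$

For $i=1,\dots,n$, the observation $y^{(i)}$ is $z(\mathbf x^{(i)})$ plus independent zero-mean Gaussian noise of variance $\sigma_f^2/\gamma$, with $0<\gamma<\infty$. The locations are deterministic and may repeat. The hyperparameters are known. We wish to predict $z_*=z(\mathbf x_*)$.

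### B. Mobile Sensor Networks

In Section IV, each of $N$ agents takes one noisy measurement at every time $t_k=kt_s$, where $t_s>0$ is the sampling period. The input is $\mathbf x=(\mathbf s,t)$, and

$$\mathcal K(\mathbf x,\mathbf x')=\mathcal K_s(\mathbf s,\mathbf s')\exp\left(-\frac{(t-t')^2}{2\sigma_t^2}\right). \tag{4}$$

Here $\mathcal K_s$ is any spatial correlation function. The model of [2] is the case in which $\mathcal K_s$ is squared exponential.

## III. Truncated Regression at Arbitrary Locations

We first define two measures of the truncation error. We then bound them from above and from below.

### A. Measures of the Truncation Error

A *configuration* consists of $\mathbf x_*$, the $n$ locations, and a number $0\le m<n$. The first $m$ observations are retained, and the last $r=n-m$ are discarded. Let $(\mathbf K)_{ij}=\mathcal K(\mathbf x^{(i)},\mathbf x^{(j)})$ and $(\mathbf k)_i=\mathcal K(\mathbf x^{(i)},\mathbf x_*)$, and partition

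$$\mathbf C=\mathbf K+\frac1\gamma\mathbf I=\begin{bmatrix}\mathbf C_m&\mathbf K_{mr}\\ \mathbf K_{mr}^T&\mathbf C_r\end{bmatrix},\qquad \mathbf k=\begin{bmatrix}\mathbf k_m\\ \mathbf k_r\end{bmatrix},\qquad \mathbf y=\begin{bmatrix}\mathbf y_m\\ \mathbf y_r\end{bmatrix}.$$

The full and truncated predictions and their error variances are

$$\begin{aligned}\hat z_*&=\mathbf k^T\mathbf C^{-1}\mathbf y,&\sigma^2_{\hat z_*}&=\sigma_f^2(1-\mathbf k^T\mathbf C^{-1}\mathbf k),\\ \hat z_*'&=\mathbf k_m^T\mathbf C_m^{-1}\mathbf y_m,&\sigma^2_{\hat z_*'}&=\sigma_f^2(1-\mathbf k_m^T\mathbf C_m^{-1}\mathbf k_m).\end{aligned}$$

Define the absolute and relative losses

$$\Delta=\mathbb E(\hat z_*-\hat z_*')^2,\qquad \mathcal L=\log\big(\sigma^2_{\hat z_*'}/\sigma^2_{\hat z_*}\big).$$

The quantity $\mathcal L/2$ is the mutual information between $z_*$ and $\mathbf y_r$ given $\mathbf y_m$. The two predictions are projections of $z_*$ onto nested subspaces, so

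$$\hat z_*-\hat z_*'\sim\mathcal N(0,\Delta),\qquad \Delta=\sigma^2_{\hat z_*'}-\sigma^2_{\hat z_*}=\sigma^2_{\hat z_*'}(1-e^{-\mathcal L})\le\sigma^2_{\hat z_*'}\mathcal L. \tag{5}$$

Let $\Lambda$ be any number such that

$$\gamma\|\mathbf K\|\le\Lambda. \tag{6}$$

Since $\|\mathbf K\|$ is at most the largest absolute row sum, $\Lambda=\gamma n$ is always allowed. Under (3), if each cell of a cubic grid of side $\sigma_\ell$ contains at most $\rho$ observations, then $\Lambda=5^d\gamma\rho$ is allowed for every $n$. Define $\lambda>1$ and the decay length $\xi$ by

$$\lambda e^\lambda=8(1+\Lambda),\qquad \xi=\frac{\sigma_\ell\sqrt{2\lambda}}{\pi}. \tag{7}$$

Thus $\lambda\sim\log\Lambda$ as $\Lambda\to\infty$.

### B. Upper Bounds on the Truncation Error

It is useful to let the noise levels increase. For a diagonal matrix $\mathbf D\succeq\mathbf I/\gamma$, let

$$\mathbf w=(\mathbf K+\mathbf D)^{-1}\mathbf k,\qquad V=1-\mathbf k^T\mathbf w \tag{8}$$

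be the corresponding prediction weights and normalized error variance. Write $\mathbf x^{(0)}=\mathbf x_*$. The first lemma says that the weights decay exponentially along any coordinate in which the correlation is squared exponential.

*Lemma 3.1:* Assume (6), and suppose that

$$\mathcal K(\mathbf x^{(i)},\mathbf x^{(j)})=G_{ij}\,e^{-(\tau_i-\tau_j)^2/2},\qquad 0\le i,j\le n,$$

where $\mathbf G$ is a correlation matrix, $\tau_i\in\mathbb R$, and $\tau_0=0$. Then, for every diagonal $\mathbf D\succeq\mathbf I/\gamma$,

$$\sum_{i=1}^n D_{ii}w_i^2\exp\left(\frac{\pi\tau_i}{\sqrt{2\lambda}}\right)\le2V.$$

*Proof:* The proof is given in Appendix A. ∎

Discarding data also changes the weights of the retained observations. The second lemma accounts for this by fading out the discarded data continuously.

*Lemma 3.2:* Let $\mathcal K$ be any correlation function, assume (6), and let $W>0$. If $\sum_{i>m}D_{ii}w_i^2\le2V/W$ for every diagonal $\mathbf D\succeq\mathbf I/\gamma$, then $\mathcal L\le3\lambda/W$.

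*Proof:* The proof is given in Appendix B. ∎

These lemmas yield our main upper bound.

*Theorem 3.3:* Consider the correlation function (3) and any configuration satisfying (6).

1) If there is a unit vector $\mathbf u$ with $\mathbf u^T(\mathbf x^{(i)}-\mathbf x_*)\ge R$ for all $i>m$, then

$$\mathcal L\le3\lambda e^{-R/\xi}. \tag{9}$$

2) Let $0<\epsilon\le1$ and $L=\log(3\lambda/\epsilon^2)$. If

$$\|\mathbf x^{(i)}-\mathbf x_*\|\ge\xi\left(L+\min\{\log r,\sqrt{2dL}\}\right)\qquad\text{for all }i>m, \tag{10}$$

then $\mathcal L\le\epsilon^2$. Consequently, for $0<p<1$, with probability at least $p$,

$$|\hat z_*-\hat z_*'|\le c_p\,\epsilon\,\sigma_{\hat z_*'}\le c_p\,\epsilon\,\sigma_f, \tag{11}$$

where $c_p$ is the $(1+p)/2$ quantile of the standard normal distribution.

*Proof:* The proof is given in Appendix C. ∎

Nothing is assumed about $\mathbf K_{mr}$ beyond (6), so retained and discarded locations may be arbitrarily close. At bounded sampling density, the radius in (10) stays bounded as $n\to\infty$.

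*Remark 3.4:* The bounds on $\mathcal L$ are matrix inequalities, and they also control the error for arbitrary data. Write $\hat z_*-\hat z_*'=\mathbf b^T\mathbf y$. By (5), $\|\mathbf b\|^2/\gamma\le\mathbf b^T\mathbf C\mathbf b=\Delta/\sigma_f^2\le\mathcal L$. Hence $|\hat z_*-\hat z_*'|\le\sqrt{\gamma\mathcal L}\,\|\mathbf y\|$ for every $\mathbf y\in\mathbb R^n$, however the data and locations were generated.

### C. Lower Bounds and the Optimal Radius

The next result shows that, for large $\Lambda$, both the exponent and the order of the prefactor in (9) are correct.

*Theorem 3.5:* Consider (3) in any dimension. Let $\Lambda\ge e^8$, $0<\gamma\le\sqrt\Lambda$, and $R>0$, and put

$$\xi_-=\frac{\sigma_\ell\sqrt{2(\lambda-5)}}{\pi},\qquad X=\frac{\lambda}{20}e^{-R/\xi_-}.$$

There is a configuration with

$$\mathcal L\ge X, \tag{12}$$

and there is a configuration with

$$\Delta\ge\frac{\sigma_f^2}{40\sqrt\lambda}\min\{1,X\}. \tag{13}$$

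Both satisfy (6) and consist of repeated observations at equally spaced sites on a ray from $\mathbf x_*$. In both, every discarded location is at distance at least $R$ from $\mathbf x_*$, and $n\le(\Lambda/\gamma)(\lambda^2+\sqrt\lambda R/\sigma_\ell)$.

*Proof:* The proof is given in Appendix D. ∎

Given a class of configurations, say that a radius $R$ *guarantees* a property if the property holds for every member of the class whose discarded locations are all at distance at least $R$ from $\mathbf x_*$.

*Corollary 3.6:* Fix $d$ and $\gamma$, and let $0<\epsilon\le1$. Let $R^*(\Lambda,\epsilon)$ be the infimum of the radii that guarantee $\mathcal L\le\epsilon^2$ for configurations satisfying (6). If $\Lambda\ge\max\{e^8,\gamma^2\}$ and $L=\log(3\lambda/\epsilon^2)$, then

$$\xi_-(L-\log60)\le R^*(\Lambda,\epsilon)\le\xi\big(L+\sqrt{2dL}\big).$$

In particular, as $\Lambda\to\infty$, uniformly in $\epsilon$,

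$$R^*(\Lambda,\epsilon)=(1+o(1))\,\frac{\sigma_\ell\sqrt{2\log\Lambda}}{\pi}\,\log\frac{\log\Lambda}{\epsilon^2}.$$

*Proof:* The upper bound follows from (10). If $0<R<\xi_-(L-\log60)$, then $X>\epsilon^2$, so (12) gives the lower bound. Finally, $\lambda\sim\log\Lambda$, $L\ge\log(3\lambda)\to\infty$, and $L=\log(\epsilon^{-2}\log\Lambda)+O(1)$ uniformly in $\epsilon$. ∎

We next return to the criterion of [2], the absolute change in the predicted value.

*Corollary 3.7:* Fix $d$, $\gamma$, $c>0$, and $0<p<1$. Let $R_n$ be the infimum of the radii that guarantee $\Pr(|\hat z_*-\hat z_*'|\le\sigma_fn^{-c})\ge p$ for configurations with at most $n$ observations. As $n\to\infty$,

$$R_n=(1+o(1))\,\frac{2\sqrt2\,c}{\pi}\,\sigma_\ell(\log n)^{3/2}.$$

*Proof:* For the upper bound, apply Theorem 3.3 with $\Lambda=\gamma n$ and $\epsilon=n^{-c}/c_p$. For the lower bound, fix $0<\theta<1$ and apply Theorem 3.5 with $\Lambda=\gamma n/(\log n)^3$ and $R=\theta(2\sqrt2c/\pi)\sigma_\ell(\log n)^{3/2}$. The configuration in (13) has $O(n/\log n)$ observations and $\Delta\ge\sigma_f^2n^{-2c\theta+o(1)}$. By (5), the probability in question tends to zero. Now let $\theta\to1$. ∎

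*Remark 3.8:* When (1) holds, the radius (2) remains valid and can be smaller than (10). If $\delta_2$, $\bar y$, and $1/\epsilon$ grow at most polynomially in $n$, that radius is $O(\sigma_\ell\sqrt{\log n})$. Corollary 3.7 shows that no radius of this order is valid for all configurations. It also shows that the extra factor $\log n$ is exactly what is needed.

## IV. Temporal Truncation for Mobile Sensor Networks

At time $t_k$, suppose that only the observations from the last $\eta$ time steps are retained.

*Corollary 4.1:* In the setting of Section II-B, let $\Lambda\ge\gamma N(1+\sqrt{2\pi}\,\sigma_t/t_s)$, and define $\lambda$ by (7). For all trajectories, all $k$, and every target $(\mathbf s_*,t_*)$ with $t_*\ge t_k$,

$$\mathcal L\le3\lambda\exp\left(-\frac{\pi\eta t_s}{\sigma_t\sqrt{2\lambda}}\right).$$

*Proof:* Each absolute row sum of $\mathbf K$ is at most $N\sum_{j\in\mathbb Z}e^{-j^2t_s^2/(2\sigma_t^2)}\le N(1+\sqrt{2\pi}\,\sigma_t/t_s)$, so (6) holds. Apply Lemma 3.1 with $G_{ij}=\mathcal K_s(\mathbf s^{(i)},\mathbf s^{(j)})$ and $\tau_i=(t_*-t^{(i)})/\sigma_t$. Every discarded observation has $\tau_i\ge\eta t_s/\sigma_t$, and Lemma 3.2 gives the claim. ∎

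If the trajectories do not depend on the measured values, then (5) converts this into a probability bound on the predicted value. This is the case for the variance-minimizing navigation strategies of [2]. By Appendix D, the exponent is asymptotically attained by agents parked at one position, for a suitable sampling period.

*Example 4.2:* The simulations in [2] use $N=9$, $\gamma=100$, $\sigma_t=5$, and $t_s=1$. We may take $\Lambda=12180$, which gives $\lambda\approx9.26$ and a decay length of about $6.85$ steps. With $\eta=55$, the truncated error variance is within 1% of the full one. This holds at every present or future target, for any trajectories and any mission duration.

## V. Conclusion

For noisy regression with a squared exponential covariance, we have bounded the truncation error at arbitrary sampling locations. In fixed dimension, the resulting radius is asymptotically optimal for the relative loss at every tolerance $0<\epsilon\le1$, and for the predicted value at polynomially small tolerances. Two questions remain. For the absolute loss, the prefactors obtained from (9) and (13) differ by a factor of order $\sqrt\lambda$. We also do not know the best dependence on $d$ in (10).

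## Appendix A: Proof of Lemma 3.1

By (6), $\mathbf K\preceq\Lambda\mathbf D$. Write $\mathcal K_{ij}=\mathcal K(\mathbf x^{(i)},\mathbf x^{(j)})$ for $0\le i,j\le n$, and set

$$\Omega=\sqrt{2\lambda},\qquad a=\frac{\pi}{2\Omega},\qquad S=\sum_{i=1}^nD_{ii}w_i^2e^{2a\tau_i}.$$

We must show that $S\le2V$.

*Step 1 (a lower bound on $V$):* From (8), $V=V_0+\mathbf w^T\mathbf D\mathbf w$, where $\sigma_f^2V_0$ is the variance of $z_*-\sum_iw_iz(\mathbf x^{(i)})$. The triangle and Cauchy–Schwarz inequalities give

$$1\le\sqrt{V_0}+\sqrt{\mathbf w^T\mathbf K\mathbf w}\le\sqrt{V_0}+\sqrt{\Lambda\mathbf w^T\mathbf D\mathbf w}\le\sqrt{(1+\Lambda)V}. \tag{14}$$

This step is valid for any correlation function.

*Step 2 (a weighted identity):* Let $c_0=1$ and $c_i=-w_i$ for $i\ge1$. By (8), $\sum_j\mathcal K_{0j}c_j=V$, and $\sum_j\mathcal K_{ij}c_j=D_{ii}w_i$ for $i\ge1$. Multiply the $i$th equation by $e^{2a\tau_i}c_i$, sum over $i$, and symmetrize. With $v_i=e^{a\tau_i}c_i$, we obtain

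$$V-S=\sum_{i,j=0}^nv_iv_j\cosh\big(a(\tau_i-\tau_j)\big)\mathcal K_{ij}.$$

For $\omega\sim\mathcal N(0,1)$, the Gaussian characteristic function gives

$$\cosh(a\tau)e^{-\tau^2/2}=e^{a^2/2}\,\mathbb E\big[\cos(a\omega)e^{\mathrm i\omega\tau}\big].$$

Therefore

$$S-V=e^{a^2/2}\,\mathbb E[-\cos(a\omega)P(\omega)],\qquad P(\omega)=\sum_{i,j=0}^nv_iv_jG_{ij}e^{\mathrm i\omega(\tau_i-\tau_j)}. \tag{15}$$

Since $\mathbf G\succeq0$, we have $P\ge0$.

*Step 3 (the high frequencies):* The function $-\cos(a\omega)$ is nonpositive on $[-\Omega,\Omega]$ and has Lipschitz constant $a$. Using $x\le e^{x-1}$, we get

$$-\cos(a\omega)\le a\max\{|\omega|-\Omega,0\}\le\frac{a}{e\Omega}e^{\Omega(|\omega|-\Omega)}\le\frac{\pi e^{-\lambda}}{4e\lambda}\sum_\pm e^{\pm\Omega\omega-\Omega^2/2}. \tag{16}$$

Shifting the Gaussian density gives

$$\mathbb E\big[e^{\pm\Omega\omega-\Omega^2/2}P(\omega)\big]=\mathbb E\,P(\omega\pm\Omega)=\sum_{i,j=0}^nb_i\bar b_j\mathcal K_{ij},\qquad b_i=v_ie^{\pm\mathrm i\Omega\tau_i}.$$

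This is a positive semidefinite form, and $b_0=1$. Separate the zeroth coordinate from the others, and use $\mathbf K\preceq\Lambda\mathbf D$ and then (14):

$$\sum_{i,j=0}^nb_i\bar b_j\mathcal K_{ij}\le2+2\sum_{i,j=1}^nb_i\bar b_j\mathcal K_{ij}\le2+2\Lambda S\le2(1+\Lambda)(V+S). \tag{17}$$

Combining (15)–(17) with (7) yields

$$S-V\le e^{a^2/2}\,\frac{\pi e^{-\lambda}}{4e\lambda}\cdot4(1+\Lambda)(V+S)=\frac{\pi}{8e}e^{a^2/2}(V+S).$$

Since $a^2/2=\pi^2/(16\lambda)<\log2$, the last coefficient is less than $\pi/(4e)<1/3$. Hence $S\le2V$. ∎

## Appendix B: Proof of Lemma 3.2

For $0<s\le1$, let $V(s)$ be given by (8) with $\mathbf D=\gamma^{-1}\operatorname{diag}(\mathbf I_m,s^{-1}\mathbf I_r)$. It is positive by (14). Put $V(0)=\sigma^2_{\hat z_*'}/\sigma_f^2$, so that $\mathcal L=\log(V(0)/V(1))$. Differentiating the matrix inverse and using the hypothesis, we have

$$-sV'(s)=\sum_{i>m}D_{ii}w_i^2\le\frac2WV(s). \tag{18}$$

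Let $s_0=1/(1+\Lambda)$. Integration of (18) gives

$$\log\frac{V(s_0)}{V(1)}\le\frac2W\log(1+\Lambda). \tag{19}$$

It remains to treat $[0,s_0]$. Let $\mathbf K_r=\mathbf C_r-\mathbf I/\gamma$, and set

$$\mathbf g=\mathbf k_r-\mathbf K_{mr}^T\mathbf C_m^{-1}\mathbf k_m,\qquad \boldsymbol\Sigma=\mathbf K_r-\mathbf K_{mr}^T\mathbf C_m^{-1}\mathbf K_{mr}.$$

The matrix $\sigma_f^2\boldsymbol\Sigma$ is a conditional covariance, so $0\preceq\boldsymbol\Sigma\preceq\mathbf K_r$. The eigenvalues $\kappa_j$ of $\gamma\boldsymbol\Sigma$ thus lie in $[0,\Lambda]$. Let $g_j$ be the coordinates of $\mathbf g$ in a corresponding orthonormal eigenbasis. Block inversion, as in [2, Th. 3.1], gives

$$V(0)-V(s)=\mathbf g^T\Big(\boldsymbol\Sigma+\frac{\mathbf I}{\gamma s}\Big)^{-1}\mathbf g=\sum_j\frac{\gamma g_j^2s}{1+\kappa_js},\qquad -sV'(s)=\sum_j\frac{\gamma g_j^2s}{(1+\kappa_js)^2}.$$

Since $1+\kappa_js_0\le2$, it follows from (18) that

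$$V(0)-V(s_0)\le-2s_0V'(s_0)\le\frac4WV(s_0).$$

Hence $\log(V(0)/V(s_0))\le4/W$. Adding (19), and using $2<\log8$ and (7), we conclude that

$$\mathcal L\le\frac2W\big(2+\log(1+\Lambda)\big)\le\frac2W(\lambda+\log\lambda)\le\frac{3\lambda}W.\qquad∎$$

## Appendix C: Proof of Theorem 3.3

For a unit vector $\mathbf u$, let $\tau_i=\mathbf u^T(\mathbf x^{(i)}-\mathbf x_*)/\sigma_\ell$. Let $\mathbf G$ be the correlation matrix under (3) of the projections of $\mathbf x^{(0)},\dots,\mathbf x^{(n)}$ onto $\mathbf u^\perp$. Lemma 3.1 gives

$$\sum_{i=1}^nD_{ii}w_i^2\,e^{\mathbf u^T(\mathbf x^{(i)}-\mathbf x_*)/\xi}\le2V.$$

Neither $\mathbf w$ nor $V$ depends on $\mathbf u$. We may therefore average over any probability measure $\nu$ on the unit sphere. Lemma 3.2 then gives

$$\mathcal L\le\frac{3\lambda}{W},\qquad W=\min_{i>m}\int e^{\mathbf u^T(\mathbf x^{(i)}-\mathbf x_*)/\xi}\,d\nu(\mathbf u).$$

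Taking a point mass for $\nu$ proves part 1.

For part 2, it suffices to find $\nu$ with $W\ge e^L$. If all discarded locations are at distance at least $\xi(L+\log r)$, give mass $1/r$ to each of their directions.

Otherwise, they are all at distance at least $\xi(L+\sqrt{2dL})$, and we take $\nu$ uniform. The moments of the uniform measure give, for $s>0$,

$$M(s):=\int e^{su_1}d\nu(\mathbf u)=\sum_{k\ge0}M_k,\qquad M_k=\frac{\Gamma(d/2)(s^2/4)^k}{k!\,\Gamma(d/2+k)}.$$

Termwise differentiation shows that $M'=\sum_k sM_k/(d+2k)$ and that $\sum_k2kM_k=sM'$. Moreover, $M'\le M$ because $u_1\le1$. Jensen's inequality with weights $M_k/M$ now gives $M'/M\ge s/(d+s)$. Thus $M$ is increasing and

$$\log M(s)\ge s-d\log(1+s/d).$$

At $s=L+\sqrt{2dL}$, we have $1+s/d=1+x+x^2/2\le e^x$ with $x=\sqrt{2L/d}$. Hence $\log M(s)\ge L$, and $W\ge e^L$.

In both cases $\mathcal L\le\epsilon^2$, and (11) follows from (5). ∎

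## Appendix D: Proof of Theorem 3.5

By scaling, take $\sigma_\ell=\sigma_f=1$. We work on a line in $\mathbb R^d$. Since $\Lambda\ge e^8$, we have $\lambda>8$. Set

$$\mu=\lambda-3>5,\qquad h=\frac{\pi}{\sqrt{2\mu}}<1,\qquad q=e^{-h^2},\qquad B=\frac{\sqrt{2\pi}}h=2\sqrt{\mu/\pi},$$

$$N=\left\lceil\frac{\mu e^\mu}{\gamma B}\right\rceil,\qquad \delta=\frac1{\gamma N}\le\frac{Be^{-\mu}}\mu,\qquad j_0=\lceil R/h\rceil-1,\qquad j_1=j_0+\lceil\mu^2\rceil.$$

We will use $B>2.5$ and $1+B\le1.6\sqrt\mu\le\mu$.

Place $N$ observations at each site $jh$. *Design I* uses $1\le j\le j_1$, and *Design II* uses $0\le j\le j_1$. Both discard the sites with $j>j_0$. The target will satisfy $x_*\le0$, so all discarded sites are at distance at least $R$ from it.

Deviations from the site averages $\bar y_j$ are independent of $z$ and of the averages. Prediction therefore depends only on the $\bar y_j$. These form a stationary sequence with autocovariance $c(k)=q^{k^2/2}+\delta\mathbf 1_{\{k=0\}}$.

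*Step 1 (spectral estimates):* Let $\mathbf T_j$ be the $j\times j$ Toeplitz matrix with entries $q^{(i-l)^2/2}$. By Poisson summation, its symbol is

$$\Theta(\theta)=\sum_{k\in\mathbb Z}q^{k^2/2}e^{\mathrm ik\theta}=B\sum_{l\in\mathbb Z}e^{-(\theta+2\pi l)^2/(2h^2)}.$$

Keeping only $l=0$ in the second sum, and comparing the first with an integral, gives

$$Be^{-\mu|\theta|/\pi}\le\Theta(\theta)\le\Theta(0)\le1+B,\qquad|\theta|\le\pi.$$

For any $\mathbf v\in\mathbb R^j$, Fourier inversion and the Cauchy–Schwarz inequality give

$$v_i^2\le(\mathbf v^T\mathbf T_j\mathbf v)\int_{-\pi}^{\pi}\frac{d\theta}{2\pi\Theta(\theta)}\le(\mathbf v^T\mathbf T_j\mathbf v)\frac{e^\mu}{B\mu}.$$

Thus $(\mathbf T_j^{-1})_{ii}\le e^\mu/(B\mu)$. Altogether,

$$\mu\delta\,\mathbf I\preceq\mathbf T_j\preceq(1+B)\mathbf I,\qquad \delta\operatorname{tr}\mathbf T_j^{-1}\le j/\mu^2. \tag{20}$$

We now check (6). Since $\lambda/8\le e^{\lambda-8}$, we have $\gamma\le\sqrt\Lambda\le e^{\mu-1}$. For either design,

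$$\gamma\|\mathbf K\|\le\gamma N(1+B)\le\Big(\frac{\mu e^\mu}B+\gamma\Big)(1+B)\le2\mu e^\mu\le16e^{-3}(1+\Lambda)\le\Lambda.$$

In particular, $N\le\Lambda/\gamma$. There are at most $j_1+1\le R/h+\mu^2+2\le R\sqrt\lambda+\lambda^2$ sites, which gives the stated bound on $n$.

*Step 2 (partial autocorrelations):* Let $U_j=\operatorname{Var}(\bar y_0\mid\bar y_1,\dots,\bar y_j)$, and let $\phi_j$ be the partial autocorrelation at lag $j$. The Durbin–Levinson recursion [15, Sec. 5.2] and Cramer's rule give

$$U_j=(1-\phi_j^2)U_{j-1},\qquad|\phi_j|=\frac{\big|\det[c(i-l+1)]_{i,l=1}^j\big|}{\det(\mathbf T_j+\delta\mathbf I)}.$$

Let $\mathbf Z$ have ones on the superdiagonal and zeros elsewhere. Then

$$c(i-l+1)=q^{1/2}q^{i-l}(\mathbf T_j+\delta q^{1/2}\mathbf Z)_{il},$$

and the factors $q^{i-l}$ cancel in the determinant.

The Ostrowski–Taussky inequality [16, Sec. 7.8] states that $|\det\mathbf A|\ge\det((\mathbf A+\mathbf A^T)/2)$ for a real matrix $\mathbf A$ with positive definite symmetric part. The symmetric part of $\mathbf T_j+\delta q^{1/2}\mathbf Z$ is at least $\mathbf T_j-\delta\mathbf I\succ0$. Hence

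$$|\phi_j|\ge q^{j/2}\frac{\det(\mathbf T_j-\delta\mathbf I)}{\det(\mathbf T_j+\delta\mathbf I)}.$$

By (20), the eigenvalues of $\delta\mathbf T_j^{-1}$ lie in $(0,1/5]$ and have sum at most $j/\mu^2$. On that interval, $\log\frac{1+x}{1-x}\le\frac{2x}{1-x^2}\le2.1x$. Since $h^2/\mu=\pi^2/(2\mu^2)>4.2/\mu^2$, we obtain

$$\phi_j^2\ge e^{-jh^2-4.2j/\mu^2}\ge e^{-jb},\qquad b=h^2(1+1/\mu)\le1.2.$$

*Step 3 (the relative loss):* We have $e^b-1\le2b\le1.2\pi^2/\mu$ and $(j_1-j_0)b\ge\pi^2\mu/2>24$. Also, $(\mu+1)^2(\mu-2)\le\mu^3$ implies $j_0b\le Rh(1+1/\mu)\le R/\xi_-$. Using $\mu\ge5\lambda/8$, we get

$$\log\frac{U_{j_0}}{U_{j_1}}\ge\sum_{j=j_0+1}^{j_1}\phi_j^2\ge e^{-j_0b}\,\frac{1-e^{-(j_1-j_0)b}}{e^b-1}\ge\frac{0.99\mu}{1.2\pi^2}e^{-R/\xi_-}\ge X. \tag{21}$$

In Design I with $x_*=0$, the truncated and full error variances are $U_{j_0}-\delta$ and $U_{j_1}-\delta$. Their ratio is at least $U_{j_0}/U_{j_1}$, which proves (12).

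*Step 4 (reduction for the absolute loss):* Let $\zeta_j$ be the residual of $\bar y_0$ after projection onto $\bar y_1,\dots,\bar y_j$, divided by $\sqrt{U_j}$. Let $H$ be the span of $\bar y_0,\dots,\bar y_{j_0}$, with distances measured in root mean square. The variable $\zeta_{j_1}$ is orthogonal to $\bar y_1,\dots,\bar y_{j_0}$, and its covariance with $\zeta_{j_0}$ is $\sqrt{U_{j_1}/U_{j_0}}$. By (21),

$$\operatorname{dist}^2(\zeta_{j_1},H)=1-U_{j_1}/U_{j_0}\ge1-e^{-X}\ge\tfrac12\min\{1,X\}.$$

Put $\psi(x)=\operatorname{Cov}(z(x),\zeta_{j_1})$. At a common target $x_*$, the full predictions of the two designs differ by $\psi(x_*)\zeta_{j_1}$, while both truncated predictions lie in $H$. The triangle inequality gives $\sqrt{\Delta_{\rm I}}+\sqrt{\Delta_{\rm II}}\ge|\psi(x_*)|\operatorname{dist}(\zeta_{j_1},H)$, so

$$\max\{\Delta_{\rm I},\Delta_{\rm II}\}\ge\tfrac18\psi(x_*)^2\min\{1,X\}. \tag{22}$$

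It remains to find $x_*\le0$ with $\psi(x_*)^2\ge1/(5\sqrt\lambda)$.

*Step 5 (choice of the target):* Index $\mathbf T=\mathbf T_{j_1+1}$ by $0,\dots,j_1$. Let $\mathbf A=\mathbf T+\delta\mathbf I$, let $\mathbf k(x)$ have entries $e^{-(x-jh)^2/2}$, and let $\mathbf e_0$ be the zeroth coordinate vector. Then $\psi$ and its noiseless counterpart are

$$\psi(x)=\frac{\mathbf e_0^T\mathbf A^{-1}\mathbf k(x)}{\sqrt{(\mathbf A^{-1})_{00}}},\qquad\psi_0(x)=\frac{\mathbf e_0^T\mathbf T^{-1}\mathbf k(x)}{\beta},\qquad\beta=\sqrt{(\mathbf T^{-1})_{00}}.$$

By (20), $0\preceq\mathbf T^{-1}-\mathbf A^{-1}\preceq\mathbf T^{-1}/\mu$. Since $\mathbf k(x)^T\mathbf T^{-1}\mathbf k(x)\le1$, the Cauchy–Schwarz inequality gives $|\mathbf e_0^T(\mathbf T^{-1}-\mathbf A^{-1})\mathbf k(x)|\le\beta/\mu$. Together with $(\mathbf A^{-1})_{00}\le\beta^2$, this yields

$$|\psi(x)|\ge|\psi_0(x)|-1/\mu. \tag{23}$$

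The function $e^{x^2/2}\psi_0(x)$ is a polynomial of degree at most $j_1$ in $e^{hx}$, with constant term $\beta$. It vanishes at $x=h,\dots,j_1h$, so it equals $\beta\prod_{j=1}^{j_1}(1-q^je^{hx})$. Write $(q)_k=\prod_{j=1}^k(1-q^j)$. From $\psi_0(0)=1/\beta$, we find $\beta^2=1/(q)_{j_1}$. For integers $k\ge0$, it follows that

$$\psi_0(-kh)=\frac{q^{k^2/2}(q)_{j_1+k}}{(q)_k\sqrt{(q)_{j_1}}}\ge\alpha_k\sqrt{\frac{(q)_\infty}{(q)_{j_1}}}\ge0.99\,\alpha_k,\qquad\alpha_k=\frac{\sqrt{(q)_\infty}\,q^{k^2/2}}{(q)_k}. \tag{24}$$

The last inequality uses $(q)_\infty/(q)_{j_1}\ge1-\sum_{j>j_1}q^j\ge1-q^{j_1}/h^2\ge1-\mu e^{-4\mu}$.

Euler's identity and the Jacobi triple product [17, Ch. 2] state, respectively, that

$$\sum_{k\ge0}\frac{q^{k^2/2}e^{\mathrm ik\theta}}{(q)_k}=\prod_{j\ge1}(1+q^{j-1/2}e^{\mathrm i\theta}),\qquad\Theta(\theta)=(q)_\infty\prod_{j\ge1}\big|1+q^{j-1/2}e^{\mathrm i\theta}\big|^2.$$

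Thus $|\sum_k\alpha_ke^{\mathrm ik\theta}|^2=\Theta(\theta)$. Averaging over $\theta$ gives $\sum_k\alpha_k^2=1$, and setting $\theta=0$ gives $\sum_k\alpha_k=\sqrt{\Theta(0)}$. The $\alpha_k$ are positive, so some $k$ satisfies

$$\alpha_k\ge\Theta(0)^{-1/2}\ge(1.6\sqrt\mu)^{-1/2}\ge0.79\mu^{-1/4}.$$

Take $x_*=-kh$. Since $1/\mu\le0.3\mu^{-1/4}$, (23) and (24) give $|\psi(x_*)|\ge0.48\mu^{-1/4}$. Hence $\psi(x_*)^2\ge1/(5\sqrt\lambda)$, and (22) proves (13). ∎
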